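\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}

\title{A Simpler Proof of Change of Measure Inequalities via a Single Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Fan and G\"und\"uz bound the probability of an event under a change of measure in terms of the Kullback-Leibler, $\chi^2$, squared Hellinger and power divergences. Their proof invokes the data processing inequality and then treats each divergence separately. We prove all four bounds, at full strength, from one line of calculation and two substitutions. The only estimate in that line is that $s\mapsto s^\beta$ is increasing, and no theorem about divergences or convex functions is assumed. The line is a special case of a classical variational bound, and the simplification comes from a moment condition that both substitutions satisfy. The same condition allows the reference probability to be replaced by an upper bound, which gives the associated generalization bounds with two corrections.
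\end{abstract}

\section{Introduction}

Suppose that an event $E$ is unlikely under a probability measure $Q$, and that $P\ll Q$ is close to $Q$ in some divergence $D$. A change of measure inequality turns these two facts into an estimate
\[
P(E)\le \xi\big(Q(E),D(P\Vert Q)\big).
\]
In learning theory, $P$ is the joint law of the data and the hypothesis, $Q$ is the product of their marginals, and $E$ is the event that the generalization error is large.

The main theorem of Liu, Fan and G\"und\"uz \cite[Theorem~2]{LFG}, restated as Theorem~\ref{thm:main} below, consists of four such estimates. Its proof has two stages. First, the data processing inequality (DPI) for $f$-divergences \cite{AS,Csi} replaces $P$ and $Q$ by Bernoulli laws. Then each Bernoulli divergence is brought into the required form. For the Kullback-Leibler (KL) divergence, this takes a Fenchel inequality for the binary entropy and a change of parameter.

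The first stage can be shortened to Jensen's inequality on $E$ and on $E^c$, as in \cite[Section~2.1]{ARW}. This gives the simplest earlier proof that we know, but it leaves the second stage in place. Variational arguments \cite{OH,PWG} avoid the Bernoulli reduction, at the cost of computing convex conjugates and optimizing free parameters.

In this work, we give a proof with one stage and nothing to optimize. Its ingredients are classical and are credited in Section~\ref{sec:disc}. Appendix~\ref{app:related} discusses further literature.

\section{Our Contribution}

We begin with the one inequality on which the proof rests. Write $L:=\dd P/\dd Q$, and for $\beta,x>0$ let
\[
g_\beta(x):=\int_1^x s^{\beta-2}\,\dd s=
\begin{cases}
(x^{\beta-1}-1)/(\beta-1), & \beta\ne1,\\
\log x, & \beta=1.
\end{cases}
\]
Each of the four divergences has the form $\E_P[g_\beta(L)]$. The following proposition says when $L$ can be replaced by a simpler function $M$.

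\begin{proposition}\label{prop:key}
Let $P\ll Q$ and $\beta>0$. Let $M\ge0$ be a measurable function with finitely many values that is positive $P$-almost surely. If
\begin{equation}\label{eq:moment}
\E_Q[M^\beta]\le \E_P[M^{\beta-1}],
\end{equation}
then $\E_P[g_\beta(M)]\le\E_P[g_\beta(L)]$.
\end{proposition}

\begin{proof}
Under $P$, both $L$ and $M$ are almost surely positive, and
\begin{equation}\label{eq:line}
\E_P\big[g_\beta(L)-g_\beta(M)\big]
=\E_P\int_M^L \frac{s^\beta}{s^2}\,\dd s
\;\ge\;\E_P\int_M^L \frac{M^\beta}{s^2}\,\dd s
=\E_P\Big[M^{\beta-1}-\frac{M^\beta}{L}\Big]\;\ge\;0 .
\end{equation}
The first inequality holds pointwise, because $s^\beta-M^\beta$ has the sign of $L-M$ for $s$ between $M$ and $L$. The second follows from \eqref{eq:moment} and $\E_P[M^\beta/L]=\E_Q[M^\beta\mathds 1_{\{L>0\}}]\le\E_Q[M^\beta]$. This also shows that $M^{\beta-1}-M^\beta/L$ is integrable, so all the expectations exist in $(-\infty,\infty]$.
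\end{proof}

We use the proposition in two ways.

\paragraph{Change of Measure Inequalities}
Two choices of $M$, each constant on $E$ and on $E^c$, satisfy \eqref{eq:moment} with equality. One gives the KL bound and the other gives the remaining three (Section~\ref{sec:com}).

\paragraph{Applications}
Since \eqref{eq:moment} need only hold as an inequality, $M$ can be built from an upper bound on $Q(E)$. This is what generalization bounds require (Section~\ref{sec:gen}).

\paragraph{Notation}
$P$ and $Q$ are probability measures on an arbitrary measurable space, and $p:=P(E)$, $q:=Q(E)$. Logarithms are natural, $[x]_+:=\max\{x,0\}$, and $0\cdot\infty:=0$. We put
\[
B_\beta(p,q):=p^\beta q^{1-\beta}+(1-p)^\beta(1-q)^{1-\beta},
\]
where a term is zero whenever its first factor is zero.

\section{Information Measures}

\begin{definition}
For $P\ll Q$ and $\beta\in(0,\infty)\setminus\{1\}$, the KL, $\chi^2$, squared Hellinger and power divergences are, in the normalization of \cite{LFG},
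\begin{align*}
D_{\mathrm{KL}}(P\Vert Q)&:=\E_Q[L\log L], & \chi^2(P\Vert Q)&:=\E_Q[L^2]-1,\\
H^2(P;Q)&:=\E_Q\big[(1-\sqrt L)^2\big], & \mathcal H_\beta(P\Vert Q)&:=\big(\E_Q[L^\beta]-1\big)/(\beta-1).
\end{align*}
\end{definition}

We omit the arguments when they are clear. As is well known \cite{SV}, these divergences belong to one family: since $\dd P=L\,\dd Q$ and $\E_Q[L]=1$,
\begin{equation}\label{eq:family}
D_{\mathrm{KL}}=\E_P[g_1(L)],\qquad \mathcal H_\beta=\E_P[g_\beta(L)],\qquad \chi^2=\mathcal H_2,\qquad H^2=\mathcal H_{1/2}.
\end{equation}

\section{Change of Measure Inequalities}\label{sec:com}

\begin{theorem}[{\cite[Theorem~2]{LFG}}]\label{thm:main}
Let $P\ll Q$ and let $E$ be measurable. For all $c>0$ and $\beta>1$,
\begin{align}
&p\le\big(D_{\mathrm{KL}}(P\Vert Q)+\log(1+q(e^c-1))\big)/c,\label{eq:kl}\\
&p\le q+\sqrt{q(1-q)\chi^2(P\Vert Q)},\label{eq:chi}\\
&2\big(1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\big)\le H^2(P;Q),\label{eq:hel}\\
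&p^\beta q^{1-\beta}+(1-p)^\beta(1-q)^{1-\beta}\le1+(\beta-1)\mathcal H_\beta(P\Vert Q).\label{eq:pow}
\end{align}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:key} with $\beta=1$ and $M=e^{c\mathds 1_E}/C$, where $C:=1+q(e^c-1)$. Both sides of \eqref{eq:moment} equal $1$, so $cp-\log C\le D_{\mathrm{KL}}$. This is \eqref{eq:kl}.

Now apply it with any positive $\beta\ne1$, and with $M=p/q$ on $E$ and $M=(1-p)/(1-q)$ on $E^c$, reading $0/0$ as $0$. Both sides of \eqref{eq:moment} equal $B_\beta(p,q)$, so
\begin{equation}\label{eq:binary}
\frac{B_\beta(p,q)-1}{\beta-1}\le\mathcal H_\beta .
\end{equation}
For $\beta>1$ this is \eqref{eq:pow}, and for $\beta=1/2$ it is \eqref{eq:hel}. For $\beta=2$ it gives \eqref{eq:chi}, because $q(1-q)(B_2(p,q)-1)=(p-q)^2$.
\end{proof}

The proof covers infinite divergences and events of probability $0$ or $1$ as it stands. Indeed, $q\in\{0,1\}$ forces $p=q$, and $M$ vanishes only on a $P$-null set. The range $\beta>1$ is the one specified in \cite[Table~I]{LFG}. For $0<\beta<1$, inequality \eqref{eq:binary} shows that \eqref{eq:pow} holds in the opposite direction.

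A companion result in \cite{LFG} uses an Orlicz function, that is, a convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ that is finite at some positive point and nonzero at some positive point. Set
\[
\psi^\star(t):=\sup_{\lambda>0}\{\lambda t-\psi(\lambda)\},\quad
\psi^{-1}(s):=\inf\{t\ge0:\psi(t)\ge s\},\quad
\Vert V\Vert^{A,Q}_{\psi^\star}:=\inf_{t>0}\frac{1+\E_Q[\psi^\star(t|V|)]}{t}.
\]

\begin{theorem}[{\cite[Theorem~3]{LFG}}]\label{thm:orlicz}
Let $P\ll Q$, let $E$ be measurable and let $\psi$ be an Orlicz function. For all $\gamma\in\mathbb R$,
\[
p\le\gamma q+\frac{1}{\psi^{-1}(1/q)}\big\Vert[L-\gamma]_+\big\Vert^{A,Q}_{\psi^\star}.
\]
\end{theorem}

This result is independent of Theorem~\ref{thm:main}. For completeness, Appendix~\ref{app:orlicz} proves it from the definitions.

\subsection{Discussions}\label{sec:disc}

Table~\ref{tab:routes} lists what each route to Theorem~\ref{thm:main} requires. We explain below what we take from the earlier routes and what we remove.

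\begin{table}[htbp]
\small
\caption{Routes to Theorem~\ref{thm:main}.}\label{tab:routes}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{3.4cm}p{5.6cm}p{5.4cm}}
\hline\hline
Route & Facts used & Remaining work\\
\hline\hline
DPI \cite{LFG} & Convexity of the generators, DPI, Fenchel inequality for binary entropy & Four evaluations, and a change of parameter for KL\\
Jensen, as in \cite{ARW} & Convexity of the generators, Jensen's inequality, a second inequality for KL & Evaluation of the Bernoulli divergences\\
Variational \cite{OH,PWG} & Fenchel-Young inequality, conjugates of the generators & Optimization of free parameters\\
This paper & $s^\beta$ is increasing & Two substitutions\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Relation to \cite{LV,BK}.} The closest antecedent of Proposition~\ref{prop:key} is the bound of Liese and Vajda and of Broniatowski and Keziou,
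\begin{equation}\label{eq:dual}
\E_Q[f(L)]\ge\E_P[f'(M)]-\E_Q[Mf'(M)-f(M)],
\end{equation}
which comes from integrating a tangent line of a differentiable convex $f$; see \cite[Theorem~2.1]{BV}. For $f(x)=xg_\beta(x)$, the right side is $\E_P[g_\beta(M)]+\E_P[M^{\beta-1}]-\E_Q[M^\beta]$. Thus the first inequality in \eqref{eq:line} is a direct proof of a case of \eqref{eq:dual}, and we do not claim it as new. Our observation is that the last two terms cancel for both choices of $M$ above, after which what remains is Theorem~\ref{thm:main} itself.

\item \textbf{Relation to \cite{LFG,ARW}.} Our second $M$ is the averaged likelihood ratio used in the Jensen argument. Our first is the exponential tilt behind the Donsker-Varadhan formula \cite{DV}, of which \eqref{eq:kl} is the indicator case. The Jensen argument uses that $L-M$ has $Q$-integral zero on each of $E$ and $E^c$. For general $c$ the tilt lacks this property, so that route needs a second inequality to reach \eqref{eq:kl}. The weaker requirement \eqref{eq:moment} admits both functions. Integrating under $P$ also removes the boundary case $p\in\{0,1\}$, which a tangent line argument under $Q$ treats separately because $t\log t$ and $(1-\sqrt t)^2$ have infinite slope at $0$.
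\end{itemize}

\section{Generalization Error Bounds}\label{sec:gen}

Let $S=(Z_1,\dots,Z_n)$ have i.i.d.\ entries with law $P_Z$, and let an algorithm $P_{W|S}$ return a hypothesis $W$. Assume that the loss $\ell(w,Z)$ is $\sigma$-sub-Gaussian under $P_Z$ for every $w$, and put
\[
\mathrm{gen}(S,w):=\E_{P_Z}[\ell(w,Z)]-\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
Take $P=P_{SW}$, $Q=P_SP_W$ and $E=\{|\mathrm{gen}(S,W)|\ge\eta\}$ with $\eta>0$. The sub-Gaussian tail bound, applied for each fixed $w$, gives
\[
q\le\zeta:=2\exp\big(-n\eta^2/(2\sigma^2)\big).
\]

\begin{theorem}[{\cite[Theorem~4]{LFG}, corrected}]\label{thm:gen}
Suppose that $P\ll Q$ and $\zeta<1$. Fix $\gamma\in\mathbb R$ and $\beta>1$, and put $h:=1-H^2/2$, $K:=1+(\beta-1)\mathcal H_\beta$ and $u:=\min\{1,(K\zeta^{\beta-1})^{1/\beta}\}$. Then $p=\mathbf P(|\mathrm{gen}(S,W)|\ge\eta)$ satisfies
\begin{align}
p&\le\gamma\zeta+\E_Q\big[[L-\gamma]_+\big],\label{eq:g1}\\
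p&\le\zeta+\sqrt{\zeta(1-\zeta)\chi^2},\label{eq:g2}\\
p&\le\big(h\sqrt\zeta+\sqrt{(1-h^2)(1-\zeta)}\big)^2\quad\text{if }\zeta\le h^2,\label{eq:g3}\\
p&\le\big(\zeta^{\beta-1}\big[K-(1-\zeta)^{1-\beta}(1-u)^\beta\big]_+\big)^{1/\beta}.\label{eq:g4}
\end{align}
\end{theorem}

The parentheses in the Hellinger entry of \cite[Theorem~4]{LFG} are misplaced, and we read that entry as in \cite[Appendix~C]{LFG}. With this reading, we have made two corrections: \eqref{eq:g3} carries the condition $\zeta\le h^2$, and $u$ is defined with $\zeta$ in place of $q$. Appendix~\ref{app:gen} contains the proof, and examples in which each uncorrected bound fails.

\section{Concluding Remarks and Limitations}

The four inequalities of Theorem~\ref{thm:main} are instances of the single line \eqref{eq:line}. Compared with \cite{LFG}, the proof dispenses with the DPI and the entropy calculation. The Jensen route is already short, so the gain over it is smaller: one inequality does the work of two, and there is no convexity to verify and no boundary case to separate.

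Our argument is written for the power family, which is all that Theorem~\ref{thm:main} involves. It does not replace the DPI for general $f$-divergences, and we do not treat the other entries of \cite[Table~I]{LFG} or the PAC-Bayesian, privacy and memorization results of that paper.

\appendices

\section{More on Related Work}\label{app:related}

\paragraph{Change of Measure Inequalities}
Reduction to Bernoulli laws followed by a scalar estimate is a standard way to prove Fano-type inequalities. Gerchinovitz, M\'enard and Stoltz \cite{GMS} carry it out for the KL, $\chi^2$ and Hellinger divergences and review its history. Esposito, Gastpar and Issa \cite{EGI} obtain bounds on event probabilities from H\"older's inequality and its Orlicz version, and apply them to generalization.

\paragraph{Proofs of Data Processing}
Liese and Vajda \cite{LV} derive the basic properties of $f$-divergences from a generalized Taylor formula, so the use of an integral of known sign in place of Jensen's inequality also has a precedent. Sayer and Williamson \cite{SW} prove the DPI from Jensen's inequality for the perspective of $f$ and the partition formula for $f$-divergences. They also study its gap as an integrated Bregman divergence. Both works address far more general statements than Theorem~\ref{thm:main}.

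\section{Proof of Theorem~\ref{thm:orlicz}}\label{app:orlicz}

The proof in \cite{LFG} cites the H\"older inequality for Orlicz spaces. The usual Young inequality argument for that result (see \cite{EGI}) can instead be run directly on $E$.

If $q=0$, then $p=0$ and there is nothing to prove. Otherwise let $a:=\psi^{-1}(1/q)$ and $V:=[L-\gamma]_+$. By convexity, $\psi(\lambda)\to0$ as $\lambda\downarrow0$ and $\psi(\lambda)\to\infty$ as $\lambda\to\infty$. Hence $0<a<\infty$ and $\psi^\star\ge0$. For $0<\lambda<a$ we have $q\psi(\lambda)<1$, so for all $t>0$,
\[
\lambda t(p-\gamma q)\le\int_E\lambda tV\,\dd Q\le\int_E\big(\psi(\lambda)+\psi^\star(tV)\big)\dd Q\le1+\E_Q[\psi^\star(tV)].
\]
Divide by $\lambda t$, take the infimum over $t$, and let $\lambda\uparrow a$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gen} and Discussions}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:gen}}

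For $\gamma\ge0$, inequality \eqref{eq:g1} follows from $p-\gamma\zeta\le p-\gamma q=\int_E(L-\gamma)\,\dd Q$. For $\gamma<0$, its right side equals $1-\gamma(1-\zeta)\ge1$.

For the other bounds, let $r:=\max\{p,\zeta\}$. We claim that for every positive $\beta\ne1$,
\begin{equation}\label{eq:zeta}
\frac{B_\beta(r,\zeta)-1}{\beta-1}\le\mathcal H_\beta .
\end{equation}
If $p\le\zeta$, the left side is $0$, and this is Proposition~\ref{prop:key} with $M=1$. If $p>\zeta$, take $M=p/\zeta$ on $E$ and $M=(1-p)/(1-\zeta)$ on $E^c$. Since $M$ is larger on $E$ and $q\le\zeta$,
\[
\E_Q[M^\beta]\le\zeta\Big(\frac p\zeta\Big)^\beta+(1-\zeta)\Big(\frac{1-p}{1-\zeta}\Big)^\beta=B_\beta(p,\zeta)=\E_P[M^{\beta-1}],
\]
and Proposition~\ref{prop:key} again gives \eqref{eq:zeta}.

It remains to solve \eqref{eq:zeta} for $r$, which is at least $p$. The case $\beta=2$ gives \eqref{eq:g2}, exactly as for \eqref{eq:chi}.

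For $\beta=1/2$, write $\sqrt r=\sin a$, $\sqrt\zeta=\sin b$ and $h=\cos d$, with $a,b,d\in[0,\pi/2]$. Then \eqref{eq:zeta} reads $\cos(a-b)\ge\cos d$, so $a\le b+d$. The condition $\zeta\le h^2$ means $b+d\le\pi/2$. Hence $\sqrt r\le\sin(b+d)$, which gives \eqref{eq:g3}.

For $\beta>1$ we follow the relaxation in \cite[Appendix~C]{LFG}. Inequality \eqref{eq:zeta} reads
\[
r^\beta\zeta^{1-\beta}+(1-r)^\beta(1-\zeta)^{1-\beta}\le K.
\]
Dropping the second term gives $r\le u$. Substituting $1-r\ge1-u$ into that term then gives \eqref{eq:g4}.\hfill$\square$

\subsection{Discussions on the Two Corrections}

In both examples $n=1$, $\eta=3/4$, and the loss takes values in $\{0,1\}$. We may therefore take $\sigma=1/2$, so that $\zeta=2e^{-9/8}\approx0.649$.

\paragraph{Squared Hellinger Distance}
Let $Z_1$ be uniform on $\{1,2,3,4\}$, let $W=Z_1$, and let $\ell(w,z)=\mathds 1_{\{z\ne w\}}$. Then $\mathrm{gen}(S,W)=3/4$ surely, so $p=1$. Here $h=1/2$, and the expression in \eqref{eq:g3} is about $0.84$. The condition $\zeta\le h^2$ therefore cannot be dropped.

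\paragraph{Power Divergence}
Let $W$ be constant, $Z_1\sim\mathrm{Ber}(0.01)$, $\ell(w,z)=z$ and $\beta=2$. Then $P=Q$, $K=1$ and $p=q=0.01$. Defining $u$ with $q$ would give $u=0.1$. Since $0.81/(1-\zeta)>1$, the right side of \eqref{eq:g4} would then be $0$, which is less than $p$.

\end{document}
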